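# A Short Convergence Proof for Mirrored Variational Transport via Convexity of the First Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Nguyen and Sakurai that Mirrored Variational Transport (**mirrorVT**) converges linearly, up to the error of its gradient estimates. Their argument treats an iteration as a geodesic step in the Wasserstein space over the dual domain. We give a short, self-contained proof that avoids this geometry. The first variation of the objective is a convex function on the domain, and this reduces an iteration to Taylor's inequality for a single particle. We obtain the same bound with the same constants, without assuming that the dual functional is smooth. When the mirror map is normalized to be 1-strongly convex, the result covers the whole stated range of stepsizes. Without a normalization, the stated range is incorrect, as a one-dimensional example shows, and our theorem supplies the missing scale factor. We also cover the different stepsize range used in the original proof.

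## 1 Introduction

Sampling, variational inference and generative modeling can all be posed as the minimization of a functional $F$ over the set $\mathcal P_2(\mathcal X)$ of probability distributions with finite second moment on a domain $\mathcal X$. Variational Transport (**VT**, [2, 3]) estimates the first variation of $F$ from particles and moves the particles against its gradient. To keep them inside $\mathcal X$, Nguyen and Sakurai [1] introduced **mirrorVT**, which makes this move in the coordinates given by a mirror map. Their main result [1, Theorem 3] is a linear rate for geodesically smooth and strongly convex $F$.

Their proof transfers $F$ to a functional $G$ on the dual domain and assumes that $G$ is also geodesically smooth. It then identifies the particle update with the Wasserstein exponential map, by a result of [2]. This step requires the *estimated* update to be an optimal transport map, which a small mean-square error does not guarantee.

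We remove this step. Writing $f_p^*$ for the first variation of $F$ at $p$, we show that

$$
F(p')-F(p)\le \int f_p^*\,\mathrm d(p'-p)+\frac{L_1}{2}\mathcal W_2^2(p,p').
$$

The integral can be evaluated along any coupling, and any coupling bounds the distance from above. So it does not matter whether the update is optimal.

This paper makes three contributions. 1) We prove the bound of [1] without the dual functional, the exponential map, or any theorem of optimal transport (Theorem 2). 2) We show that the stepsize condition printed in [1] needs a normalization of the mirror map (Section 5). Under the usual normalization, Theorem 2 contains the printed theorem. 3) The proof in [1] works under a stepsize condition different from the printed one, and we establish that version too (Theorem 3). Theorem 2 does not depend on it.

## 2 Related Works

The closest work is [1], which builds on the analysis of **VT** in [2, 3]. Our comparisons refer to the arXiv version of August 2022; we have not examined the later journal version. Bonet et al. [4] prove rates for mirror descent in Wasserstein space under relative smoothness and convexity. Their scheme uses exact gradients and does not contain the inverse Hessian that appears in **mirrorVT**.

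Combining a descent inequality with gradient dominance goes back to Polyak [5]; see also [6], and [7, 8] for inexact gradients. Both [1] and our proof finish in this way. The simplification lies in how the descent inequality is obtained.

The convexity facts behind our argument are known. Parker [9] and Cavagnari, Savaré and Sodini [10] show, under regularity hypotheses, that geodesic convexity extends to arbitrary couplings. We borrow their observation that a small motion of finitely many atoms is an optimal transport. In mean field games, displacement monotonicity is known to imply convexity in the state variable [11, 12]. The case needed here takes only a few lines, and we prove it in full.

## 3 Background: Wasserstein Space and Mirrored Variational Transport

### 3.1 Preliminaries on Couplings and First Variations

Let $\mathcal X\subseteq\mathbb R^d$ be open and convex. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L^2(p)$, and $T\sharp p$ for the push-forward of $p$ by $T$. The squared distance $\mathcal W_2^2(p,p')$ is the infimum of $\int|x'-x|^2\,\mathrm d\pi$ over couplings $\pi$ of $p$ and $p'$. A coupling attaining it is *optimal*.

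As in [1], the functional $F:\mathcal P_2(\mathcal X)\to\mathbb R$ has at every $p$ a differentiable first variation $f_p^*$, with $\|\nabla f_p^*\|_p<\infty$. That is, for all $p'\in\mathcal P_2(\mathcal X)$,

$$
\lim_{\varepsilon\downarrow0}\frac{F(p+\varepsilon(p'-p))-F(p)}{\varepsilon}=\int f_p^*\,\mathrm d(p'-p). \tag{1}
$$

The pairing written $\langle\mathrm{grad}F(p),\mathrm{Exp}_p^{-1}(p')\rangle_p$ in [1] means $\int\nabla f_p^*(x)\cdot(x'-x)\,\mathrm d\pi$ for an optimal coupling $\pi$. We use the integral form throughout.

### 3.2 The Mirrored Variational Transport (mirrorVT) Algorithm

Let $\varphi\in C^2(\mathcal X)$ have a gradient that maps $\mathcal X$ onto the unconstrained dual domain $\mathbb R^d$, and suppose that

$$
0\prec\alpha I\preceq\nabla^2\varphi\preceq\beta I. \tag{2}
$$

The inverse $\nabla\varphi^*$ of $\nabla\varphi$ is then $1/\alpha$-Lipschitz. In iteration $t$, the algorithm computes a random estimate $\tilde f_t^*$ of $f_t^*=f_{p_t}^*$ and sets

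$$
v_t=(\nabla^2\varphi)^{-1}\nabla\tilde f_t^*,\qquad T_t(x)=\nabla\varphi^*\big(\nabla\varphi(x)-\eta v_t(x)\big),\qquad p_{t+1}=T_t\sharp p_t .
$$

Our analysis allows $p_1$ to be either the initial distribution or the empirical measure of the initial particles.

The estimates enter only through a bound on the gradient error:

$$
\epsilon_t:=\mathbb E\,\|\nabla\tilde f_t^*-\nabla f_t^*\|_{p_t}^2\le\mathtt{Error}\qquad\text{for all }t. \tag{3}
$$

In [1], $\tilde f_t^*$ is found by maximizing a variational form of $F$, using $N$ particles and neural networks of width $n_w$ with weights in a ball of radius $r_f$. For that estimator, [1] imports from [2], under the assumptions made there, the value

$$
\mathtt{Error}=O\big(r_f^2/N^{1/2}+r_f^3/n_w^{1/2}+r_f^4/n_w\big).
$$

We likewise take (3) as an input. Our results hold for this value and for any other finite bound in (3).

## 4 Convergence of the mirrorVT Algorithm

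### 4.1 From The Functional To Its First Variation

We use the following hypotheses of [1].

**Assumption 1** (Geodesic smoothness and strong convexity). There are constants $0<\mu\le L_1$ such that all $p,p'\in\mathcal P_2(\mathcal X)$ have an optimal coupling $\pi$ with

$$
\frac\mu2\mathcal W_2^2(p,p')\le F(p')-F(p)-\int\nabla f_p^*(x)\cdot(x'-x)\,\mathrm d\pi\le\frac{L_1}2\mathcal W_2^2(p,p'). \tag{4}
$$

**Assumption 2** (Lipschitz direction). For every $t$, the field $u_t=(\nabla^2\varphi)^{-1}\nabla f_t^*$ is $h$-Lipschitz.

Assumption 1 is the part of [1, Assumptions 1.1 and 1.2] that concerns $F$, and Assumption 2 is made in [1, Section 4.1]. By (4) and the Cauchy–Schwarz inequality, $F$ is continuous for $\mathcal W_2$.

**Proposition 1.** *Under Assumption 1, every $f_p^*$ is convex on $\mathcal X$, and for all $p,p'\in\mathcal P_2(\mathcal X)$,*

$$
F(p')-F(p)\le\int f_p^*\,\mathrm d(p'-p)+\frac{L_1}2\mathcal W_2^2(p,p'). \tag{5}
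$$

*Proof.* Let $X_0,X_1$ be square-integrable random points of $\mathcal X$, and put $X_s=(1-s)X_0+sX_1$. We claim that $\psi(s)=F(\operatorname{law}X_s)$ is convex on $[0,1]$. By continuity of $F$ and approximation in $L^2$, we may assume that $(X_0,X_1)$ takes finitely many values.

Fix $s$. For $r$ near $s$, the point $X_s$ is the unique atom of $\operatorname{law}X_s$ nearest to $X_r$. Hence $(X_s,X_r)$ is the only optimal coupling of the two laws, and (4) gives $\psi(r)\ge\psi(s)+c_s(r-s)$ for some constant $c_s$. A continuous function with a local supporting line at every point is convex: if it rose above a chord, it would have no such line at the leftmost point of greatest excess. This proves the claim.

Now take $(X_0,X_1)=(x_0,x_1)$ with probability $\varepsilon$, and $X_0=X_1\sim p$ otherwise. The claim shows that $x\mapsto F(p+\varepsilon(\delta_x-p))$ is convex. By (1), $f_p^*(x)-\int f_p^*\,\mathrm dp$ is a pointwise limit of convex functions of $x$, so $f_p^*$ is convex. Substituting $\nabla f_p^*(x)\cdot(x'-x)\le f_p^*(x')-f_p^*(x)$ in the upper bound of (4) gives (5). ∎

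### 4.2 Convergence Analysis

**Theorem 2** (Convergence of **mirrorVT**). *Suppose that (2), (3) and Assumptions 1 and 2 hold, and let*

$$
0<\eta\le\min\left\{\frac{\alpha^2}{3L_1},\frac\alpha h\right\}. \tag{6}
$$

*Then $\rho=1-\mu\eta/(2\beta^2)$ lies in $[0,1)$, and for every $t\ge1$,*

$$
\mathbb E[F(p_{t+1})]-\inf F\le\rho^t\big(\mathbb E[F(p_1)]-\inf F\big)+\frac{1-\rho^t}{1-\rho}\,\frac{\eta}{\alpha^2}\cdot\mathtt{Error}. \tag{7}
$$

Appendix A.1 contains the proof. Inequality (7) is the conclusion of [1, Theorem 3], where it is stated for

$$
0<\eta<\min\left\{\frac1{4L_1},\frac\alpha h,\frac1{\mu\beta^2}\right\}. \tag{8}
$$

Condition (8) implies (6) whenever $\alpha\ge\sqrt3/2$, and in particular when $\alpha=1$.

One can always normalize to $\alpha=1$. Replacing $(\varphi,\eta)$ by $(c\varphi,c^2\eta)$ turns $(\alpha,\beta,h)$ into $(c\alpha,c\beta,h/c)$, and leaves the iterates, (6) and (7) unchanged. The condition $\eta<1/(4L_1)$ lacks this invariance: it can always be met by taking $c$ small. Section 5 shows that (8) is indeed insufficient for small $\alpha$.

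The proof uses the upper bound in (2) only $p_t$-almost everywhere. This is useful on a bounded domain, where a gradient that maps onto $\mathbb R^d$ cannot be globally Lipschitz.

### 4.3 Relation to the Dual Stepsize Condition of [1]

Let $G(q)=F(\nabla\varphi^*\sharp q)$. By (1), its first variation at $q$ is $f_p^*\circ\nabla\varphi^*$, where $p=\nabla\varphi^*\sharp q$. Nguyen and Sakurai also assume that $G$ is *geodesically $L_2$-smooth*, meaning that it satisfies the upper bound of (4) on $\mathcal P_2(\mathbb R^d)$ with constant $L_2$.

Their appendix uses $\eta\le1/(2L_2)$ in place of $\eta<1/(4L_1)$. It reaches the factor $1-\frac{\mu\eta}{2\beta^2}(1-2\eta L_2)$ and then replaces it by the smaller number $\rho$, which is not justified. The conclusion nevertheless holds, for every $\alpha$ and on a larger range.

**Theorem 3** (Dual stepsize condition). *If $G$ is geodesically $L_2$-smooth, then Theorem 2 remains true with (6) replaced by $0<\eta\le4/(3L_2)$.*

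Only the first step of the proof changes; see Appendix A.2.

## 5 A Case Study on the Printed Stepsize Condition

We show that (8) cannot replace (6) for all $\alpha$. Let $\mathcal X=\mathbb R$ and $\varphi(x)=x^2/8$, so that $\alpha=\beta=1/4$. With $m(p)=\int x\,\mathrm dp$, define

$$
F(p)=\frac12\int x^2\,\mathrm dp+\frac52m(p)^2=\sup_{a\in\mathbb R}\left\{\int\Big(\frac{x^2}2+ax\Big)\mathrm dp-\frac{a^2}{10}\right\}.
$$

The first variation, which is also the maximizer, is $f_p^*(x)=x^2/2+5m(p)x$. The middle expression in (4) equals

$$
\tfrac12\mathcal W_2^2(p,p')+\tfrac52\big(m(p')-m(p)\big)^2 .
$$

So the assumptions hold with $\mu=1$, $L_1=6$, $h=4$ and $L_2=96$. The stepsize $\eta=1/32$ satisfies (8) and gives $\rho=3/4$.

The update is $T_t(x)=x-\frac12\nabla\tilde f_t^*(x)$, and therefore

$$
m(p_{t+1})=-2m(p_t)-\frac12\int(\nabla\tilde f_t^*-\nabla f_t^*)\,\mathrm dp_t .
$$

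For any estimator satisfying (3), the numbers $a_t=(\mathbb E\,m(p_t)^2)^{1/2}$ obey $a_{t+1}\ge2a_t-\frac12\sqrt{\mathtt{Error}}$. If $a_1>\frac12\sqrt{\mathtt{Error}}$, then $\mathbb E[F(p_t)]\ge3a_t^2\to\infty$, while the right-hand side of (7) stays bounded. With exact gradients, this happens for every $p_1$ with nonzero mean.

## 6 Conclusions And Future Works

The linear rate of **mirrorVT** follows from convexity of the first variation, Taylor's inequality in $\mathbb R^d$, and two completions of a square. Smoothness of the dual functional and optimality of the update are both unnecessary. Our argument still needs an upper bound on $\nabla^2\varphi$ along the iterates. It would be useful to derive such a bound from the dynamics for barrier mirror maps on the ball and the simplex.

## A Appendices

### A.1 Proof of Theorem 2

Fix $t$ and a realization of the algorithm. Write $f,\tilde f,u,v,T$ for $f_t^*,\tilde f_t^*,u_t,v_t,T_t$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(p_t)$. By (2) and (3), $\|v\|$ is almost surely finite.

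**Step 1: one particle.** The function $g=f\circ\nabla\varphi^*$ has gradient $u\circ\nabla\varphi^*$, which is $h/\alpha$-Lipschitz. Taylor's inequality for $g$ at $\nabla\varphi(x)$, and the Lipschitz bound on $\nabla\varphi^*$, give

$$
f(T(x))-f(x)\le-\eta\,u(x)\cdot v(x)+\frac{h\eta^2}{2\alpha}|v(x)|^2,\qquad|T(x)-x|\le\frac\eta\alpha|v(x)| .
$$

The second inequality shows that $p_{t+1}\in\mathcal P_2(\mathcal X)$ and $\mathcal W_2(p_t,p_{t+1})\le\eta\|v\|/\alpha$. Integrate the first against $p_t$ and apply (5). By (6), $\frac{h\eta}{2\alpha}+\frac{L_1\eta}{2\alpha^2}\le\frac12+\frac16=\frac23$, so

$$
F(p_{t+1})-F(p_t)\le\eta\Big(\tfrac23\|v\|^2-\langle u,v\rangle\Big). \tag{9}
$$

**Step 2: two squares.** Completing a square and using (2), we have

$$
\tfrac23\|v\|^2-\langle u,v\rangle=\|v-u\|^2-\tfrac14\|u\|^2-\tfrac13\big\|v-\tfrac32u\big\|^2\le\frac{\|\nabla\tilde f-\nabla f\|^2}{\alpha^2}-\frac{\|\nabla f\|^2}{4\beta^2}. \tag{10}
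$$

Since $a\cdot z+\frac\mu2|z|^2\ge-|a|^2/(2\mu)$, the lower bound of (4) gives $F(p')\ge F(p_t)-\|\nabla f\|^2/(2\mu)$ for every $p'$. Thus $\Delta_t=F(p_t)-\inf F$ is finite, and $\|\nabla f\|^2\ge2\mu\Delta_t$. With (9) and (10), this yields

$$
\Delta_{t+1}\le\rho\,\Delta_t+\frac\eta{\alpha^2}\|\nabla\tilde f-\nabla f\|^2. \tag{11}
$$

Finally, $\mu\le L_1$, $\alpha\le\beta$ and (6) give $5/6\le\rho<1$. Taking expectations in (11), using (3) and iterating proves (7). ∎

### A.2 Proof of Theorem 3

Keep the notation of Appendix A.1. Inequality (11) was derived from (9) without further use of (6), so it suffices to prove (9) and $\rho\ge0$.

Let $X\sim p_t$. For $s\in[0,1]$, put

$$
Y_s=\nabla\varphi(X)-s\eta v(X),\qquad q^s=\operatorname{law}Y_s,\qquad\psi(s)=G(q^s)-\frac{L_2}2s^2\|Y_1-Y_0\|_{L^2}^2 .
$$

By (2), $q^s\in\mathcal P_2(\mathbb R^d)$. Also, $G(q^0)=F(p_t)$ and $G(q^1)=F(p_{t+1})$.

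The function $\psi$ is concave, by the argument of Proposition 1. Indeed, $G$ is continuous because $F$ is continuous and $\nabla\varphi^*$ is Lipschitz, so it is enough to treat pairs $(Y_0,Y_1)$ with finitely many values. For $r$ near $s$, the pair $(Y_s,Y_r)$ is then the only optimal coupling of its marginals. Smoothness of $G$ gives $\psi(r)\le\psi(s)+c_s(r-s)$, and concavity follows.

To bound the slope of $\psi$ at $0$, let $\pi_s$ be an optimal coupling of $q^0$ and $q^s$ for which the smoothness inequality holds. Its cost is at most $s^2\eta^2\|v\|^2$. As $\nabla g$ is Lipschitz, Taylor expansion along $\pi_s$, and then along $(Y_0,Y_s)$, gives

$$
\int\nabla g(y)\cdot(y'-y)\,\mathrm d\pi_s=\int g\,\mathrm d(q^s-q^0)+O(s^2)=-s\eta\langle u,v\rangle+O(s^2).
$$

By concavity and smoothness,

$$
\psi(1)-\psi(0)\le\frac{\psi(s)-\psi(0)}s\le-\eta\langle u,v\rangle+O(s).
$$

Letting $s\downarrow0$ and using $L_2\eta/2\le2/3$ proves (9).

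It remains to check the sign of $\rho$. The domain $\mathcal X$ is unbounded, because the Lipschitz map $\nabla\varphi$ sends it onto $\mathbb R^d$. Applied to Dirac masses, strong convexity of $F$ and smoothness of $G$ give, as $|x|\to\infty$ in $\mathcal X$,

$$
\frac\mu2|x|^2-O(|x|)\le F(\delta_x)=G(\delta_{\nabla\varphi(x)})\le\frac{L_2\beta^2}2|x|^2+O(|x|).
$$

Hence $\mu\le L_2\beta^2$, and $\rho\ge1/3$. ∎
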